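# A Gap Theorem for Software Model Checking of Generalized Noninterference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finkbeiner, Frenkel, Hofmann and Lohse refute $\forall^*\exists^*$ hyperproperties of software by searching for feasible traces of program automata. Their algorithm is parameterized by a data theory and is incomplete. We study how far this incompleteness can be overcome for their main example, generalized noninterference on infinite executions. For every theory, either all violations are visible in finite prefixes of the output, or model checking is $\Pi^1_2$-hard. In the first case, if the theory is decidable and has quantifier elimination, the problem is in $\Pi^0_2$ and has a complete reduction to feasibility checks. The second case includes every theory with a countably infinite set of values. For polynomial programs, the problem is $\Pi^0_2$-complete over the complex numbers and $\Pi^1_2$-complete over the algebraic numbers. For programs that only guess, copy and test equality of values from a countably infinite set, it is decidable without hidden cells, $\Pi^1_1$-complete with one, and $\Pi^1_2$-complete with two. Thus, from two hidden cells on, even an oracle for the feasibility of integer programs does not suffice to find all violations.

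## 1 Introduction

Hyperproperties [7] are requirements that compare several executions of a system. Many information flow policies need a quantifier alternation: for every execution there must be another one that looks the same to an observer but carries no secret. For software, both quantifiers range over executions with infinitely many possible data values.

Finkbeiner, Frenkel, Hofmann and Lohse [10] specify such policies in HyperTSL(T), a temporal logic that is parameterized by a data theory. Their leading example is *generalized noninterference*,

$$\varphi_{gni}=\forall\pi\,\exists\pi'.\ \square\,(i_{\pi'}=\lambda\wedge c_\pi=c_{\pi'}),$$

where $i$ is a secret input, $c$ is the output, and $\lambda$ is a dummy value. To refute a $\forall^*\exists^*$ formula, they remove some infeasible traces from a product automaton, project and complement the result, and search for a feasible trace. Two parameters control how many traces are removed.

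This algorithm is incomplete for two reasons. First, feasibility is undecidable. Second, there is an incompleteness that [10] attributes to the quantifier alternation, without proving a lower bound. In this paper, we ask for which theories the second kind is unavoidable. Given a perfect feasibility check, could a better construction find every violation of $\varphi_{gni}$?

One might expect the answer to depend on how much arithmetic the theory contains. It depends instead on a compactness property, which holds for the field of complex numbers and fails for the natural numbers with equality alone.

*Overview.* We first restate $\varphi_{gni}$ in terms of *monitors*, which are automata with registers that read the output of a program (Sec. 3). A theory is *compact* if runs on all finite prefixes of a word always imply a run on the whole word. In a compact theory, every violation has a finite bad prefix.

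The main step is to show that any failure of compactness causes $\Pi^1_2$-hardness (Sec. 4). From an arbitrary counterexample to compactness we build a *timer*: a monitor that can survive any finite input, but that cannot survive any suffix of one particular infinite input. Timers enforce Büchi conditions in programs that have no acceptance condition.

In Sec. 5, we count the hidden cells needed in the equality theory. Sec. 6 applies the results to concrete theories and to the algorithm of [10].

*Contributions.* All results concern the fixed formula $\varphi_{gni}$ and the program automata of [10], which include nondeterministic assignments.

- We prove a gap theorem. Model checking is $\Pi^1_2$-hard in every non-compact theory (Thm. 2). It is in $\Pi^0_2$ in every compact theory that is decidable and has quantifier elimination (Thm. 1).
- For equality on a countably infinite set, we show that the problem is decidable, $\Pi^1_1$-complete and $\Pi^1_2$-complete for zero, one and at least two hidden cells, respectively (Thm. 3).
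- We conclude that, for these equality programs, a complete reduction to feasibility over a computable theory exists exactly up to one hidden cell (Cor. 2).

**Related Work.** Beutner and Finkbeiner [5] verify $\forall^*\exists^*$ properties of software using predicate abstraction. Correnson et al. [8] refute $\forall\exists$ invariants by symbolic execution. They use a bounded semantics whose violations, for non-terminating programs, are violations on infinite traces. Our results identify the theories in which finite prefixes capture all violations of $\varphi_{gni}$. High undecidability is known for other problems about hyperproperties, such as HyperLTL satisfiability [12] and asynchronous HyperLTL model checking [20].

The closest lower bounds are the $\Pi^1_2$-completeness of universality for Turing machines on infinite words [6] and for one-counter Büchi automata [11]. Apt and Olderog [3] enforce fairness by counting down a nondeterministically chosen integer. Together, these results readily give $\Pi^1_2$-hardness of $\varphi_{gni}$ for integer arithmetic, and we do not claim that case as new. Our timers generalize the countdown to every non-compact theory. Abadi and Lamport [1] already showed that hiding variables preserves safety under finite invisible nondeterminism, and need not do so otherwise.

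Over equality, monitors are register automata with guessing [14,19]. Universality on finite words is undecidable for register automata [18], and with guessing this holds for a single register (see, e.g., [4]). Without guessing, inclusion of one-register safety automata is decidable [16]. We borrow the encoding of counters by data values from [9], recurring computations and marked trees from [2,13], and the removal of paths from a graph of bounded width from [15]. To our knowledge, the gap theorem and the classification by hidden cells are new.

## 2 Preliminaries

*Theories.* As in [10], a *theory* is a concrete structure: a set of values $V\supseteq\{\mathit{true},\mathit{false}\}$ with interpreted function symbols that include $=,\vee,\neg$. We assume a finite signature with a constant $\lambda$. The connectives treat every value other than $\mathit{true}$ as $\mathit{false}$. An *equality theory* has no further symbols. In fields, we let $\mathit{true}=1$ and $\mathit{false}=\lambda=0$.

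A theory is *decidable* if its set of true first-order sentences is decidable. It is *computable* if, up to coding, $V$ is a decidable subset of $\mathbb N$ and all its functions are computable.

We use the following facts about $\aleph_1$-saturated structures [17]. In such a structure, a countable set of formulas with parameters, in countably many variables, is satisfiable if all its finite subsets are. Finite structures, uncountable equality theories and the field $\mathbb C$ are $\aleph_1$-saturated. Every structure has an $\aleph_1$-saturated elementary extension.

*Programs.* A *program automaton*, or *program*, is a finite automaton whose transitions are labeled with statements $\mathit{assert}(p)$, $x:=\tau$ and $x:=*$. Here $x$ is a cell, $\tau$ a term and $p$ a predicate term. There is one input $i$ and one output cell $c$. All other cells are *hidden*. All states are accepting, unless we speak of a *Büchi* program automaton.

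An *execution* is a sequence $\zeta_0\zeta_1\dots$ of assignments along an infinite path from the initial state. The statement at time $t$ is evaluated in $\zeta_{t-1}$, must succeed there, and yields the cell values of $\zeta_t$. The statement $x:=*$ may choose any value. The input $\zeta_t(i)$ is unconstrained, and $\zeta_{-1}$ maps everything to $\lambda$. The sequence of statements of an execution is a *feasible trace*.

Let $\mathrm{Out}(P)$ be the set of words $\zeta_0(c)\zeta_1(c)\dots$ produced by the executions of $P$. Let $\mathrm{Out}_\lambda(P)$ be the set of those produced with constant input $\lambda$. Then

$$P\models\varphi_{gni}\iff \mathrm{Out}(P)\subseteq\mathrm{Out}_\lambda(P).$$

We write $\mathrm{GNI}(\mathfrak A)$ for the set of programs that satisfy $\varphi_{gni}$ in the theory $\mathfrak A$. A *bad prefix* of $P$ is a finite word that has an extension in $\mathrm{Out}(P)$ but none in $\mathrm{Out}_\lambda(P)$.

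*Hierarchies.* Hardness refers to computable many-one reductions. By Kleene's normal form [21], the $\Sigma^1_1$ sets and the $\Pi^1_2$ sets are, respectively, the sets

$$\{e\mid\exists x\,\forall n\ge1.\,R(e,x{\restriction}n)\}\quad\text{and}\quad\{e\mid\forall x\,\exists y\,\forall n\ge1.\,R(e,x{\restriction}n,y{\restriction}n)\},$$

where $R$ is decidable and $x,y$ range over $\mathbb N^\omega$.

In a computable theory, being an execution along a given path is an arithmetical condition. The same holds in the ordered field $\mathbb R$, with reals coded by rational approximations. In these theories, the existence of a feasible accepted trace is therefore in $\Sigma^1_1$, and GNI is in $\Pi^1_2$.

## 3 Monitors and Compact Theories

The execution $\pi'$ in $\varphi_{gni}$ has to reproduce a given output. We therefore view it as a run of an automaton that reads this output.

**Definition 1.** A *monitor* of arity $k\ge1$ over a finite set of labels $\Sigma$ is a finite Büchi automaton with finitely many registers. Its transitions carry tuples $(a;s_1,\dots,s_k)$. Here $a\in\Sigma$, and each $s_j$ is a finite sequence of statements that read $c$ and the registers and write only registers.

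The transition reads a letter $(a,d_1,\dots,d_k)\in\Sigma\times V^k$ by setting $c$ to $d_j$ and executing $s_j$, for $j=1,\dots,k$ in turn. A *run* starts in the initial state with arbitrary register contents, and all its assertions succeed.

A *safety monitor* has only accepting states. A monitor is *universal* if it accepts every infinite word.

A monitor can branch on a predicate $p$ by using one transition with $\mathit{assert}(p)$ and another with $\mathit{assert}(\neg p)$.

**Lemma 1.**

1. From a safety monitor $M$ with $r$ registers one can compute a program $P_M$ with $r$ hidden cells such that the following holds in every theory. We have $P_M\models\varphi_{gni}$ iff $M$ is universal. If every finite word extends to a word accepted by $M$, then $P_M$ has no bad prefix.
2. From a program $P$ one can compute a safety monitor that accepts $\mathrm{Out}_\lambda(P)$.

*Proof.* (1) Encode the labels by Boolean strings of equal length, and pad all sequences $s_j$ to equal length with $\mathit{assert}(\mathit{true})$. Replace a transition $(a;s_1,\dots,s_k)$ by a path that writes the bits of $a$ to $c$ and then executes $c:=*;\,s_1;\dots;c:=*;\,s_k$. Translate the one-state monitor that accepts all words in the same way, with the same padding.

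The program $P_M$ executes $\mathit{assert}(\mathit{true})$ and assigns $*$ to all registers. It then enters the translation of $M$ through $\mathit{assert}(i=\lambda)$, or the other translation through $\mathit{assert}(i\ne\lambda)$. Both branches use the same injective, letter-by-letter encoding of words as outputs. Thus $\mathrm{Out}(P_M)$ consists of the codes of all words, and $\mathrm{Out}_\lambda(P_M)$ of the codes of the accepted words. Both claims follow.

(2) The monitor has arity one and a single label. Its registers are the hidden cells and a copy $c'$ of $c$, and it first sets them all to $\lambda$. In each step, it executes a statement of $P$ with $c'$ in place of $c$ and $\lambda$ in place of $i$, and then asserts $c=c'$. ∎

**Definition 2.** A theory is *compact* if every safety monitor that has a run on each finite prefix of an infinite word accepts that word.

*Example 1.* Let $T_0$ be the safety monitor with one state, one register $g$, and the loop $\mathit{assert}(c\neq g)$. If $V$ is infinite, $T_0$ has a run on every finite word. If $V$ is countable, $T_0$ rejects every word that lists all values. Hence no theory with a countably infinite set of values is compact. The loop $\mathit{assert}(c<g)$ and the word $0,1,2,\dots$ show that the ordered field $\mathbb R$ is not compact either.

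**Lemma 2.** Every $\aleph_1$-saturated theory is compact. In particular, every finite theory is compact.

*Proof.* Suppose a safety monitor has runs on all prefixes of $w$. Their transition sequences form an infinite, finitely branching tree. By König's lemma, there is an infinite transition sequence all of whose prefixes can be executed on $w$.

Introduce a variable for every register value along this sequence. The assignments and assertions become a countable set of formulas with parameters from $w$. Every finite subset is satisfiable, so the whole set is. A solution is an infinite run. ∎

**Theorem 1.** Let $\mathfrak A$ be compact.

1. Every program that violates $\varphi_{gni}$ has a bad prefix.
2. Suppose that $\mathfrak A$ is also decidable and has quantifier elimination. Then from $P$ and $n$ one can compute a program $P_n$ such that $P$ violates $\varphi_{gni}$ iff some $P_n$ has a feasible trace. Moreover, $\mathrm{GNI}(\mathfrak A)\in\Pi^0_2$.

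*Proof.* Let $M$ be the monitor for $\mathrm{Out}_\lambda(P)$. By compactness, $P$ violates $\varphi_{gni}$ iff some word in $\mathrm{Out}(P)$ has a prefix on which $M$ has no run. This gives (1).

For (2), the statement that $M$ has no run on $x_0\dots x_{n-1}$ is first-order. We can therefore compute an equivalent predicate term $\beta_n$. The program $P_n$ simulates $n$ steps of $P$ and saves the outputs in new cells $x_0,\dots,x_{n-1}$. It then asserts $\beta_n$ and continues as $P$. Each statement reads its own input value, so the inserted steps do not affect the simulation. This proves the equivalence.

Now consider the safety monitor that ignores its word and simulates $P_n$, guessing the inputs. By compactness, $P_n$ has a feasible trace iff it can execute $m$ steps for every $m$. For given $n$ and $m$, this is a first-order sentence. So violation has the form $\exists n\,\forall m$ followed by a decidable condition. ∎

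## 4 Model Checking in Non-Compact Theories

We first prove hardness for monitors with a Büchi condition, using only equality. We then remove the Büchi condition.

### 4.1 Büchi Monitors

A *counter machine* $C$ is a nondeterministic finite automaton whose transitions carry instructions $\mathit{inc}_j$, $\mathit{dec}_j$, $\mathit{zero}_j$, $\mathit{out}_0$ and $\mathit{out}_1$. Its counters range over $\mathbb N$ and start at zero. A computation is *fair* if it passes every test $\mathit{zero}_j$ infinitely often and outputs infinitely many bits $b_1b_2\dots$. Let $O(C)$ be the set of outputs of fair computations.

We read a sequence $b_1b_2\dots$ as a marking of the binary tree with root $1$ in which node $k$ has the children $2k$ and $2k+1$. Let $\mathit{Br}$ be the set of sequences for which some branch contains infinitely many nodes $k$ with $b_k=1$.

**Lemma 3.** The problem whether $O(C)=\emptyset$ is $\Pi^1_1$-hard. The problem whether $O(C)\subseteq\mathit{Br}$ is $\Pi^1_2$-hard.

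This is a variant of classical results [2,6,13]. A proof is given in App. A.1.

**Lemma 4.** From $C$ one can compute monitors $B_1$ and $B_2$ that use only equality, such that for infinite $V$:

1. $B_1$ has one register $h_1$ and is universal iff $O(C)=\emptyset$.
2. $B_2$ has two registers $h_1,h_2$ and is universal iff $O(C)\subseteq\mathit{Br}$.
3. In every run of $B_r$, the first access to $h_r$ is a write. From that transition on, all transitions lead to accepting states.

*Proof (sketch).* The words encode computations of $C$. The monitor waits in a non-accepting state and may start a test for an encoding error. In $B_2$, the word must also give names to the nodes of the binary tree, and a further component follows a branch by keeping one name in $h_1$. The full construction is in App. A.2.

### 4.2 Removing the Büchi Condition

**Definition 3.** A *timer* is a safety monitor $T$ such that

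- **(T1)** $T$ has a run on every finite word, and
- **(T2)** there is an infinite word $z^*$ no suffix of which is accepted by $T$.

For a monitor $B$ and a timer $T$ with disjoint registers, we define a safety monitor $B^T$. It reads a word $w$ for $B$ and a word $z$ for $T$ in parallel. In each step, it first takes a transition of $B$. If this transition leads to an accepting state of $B$, the timer is switched off. Otherwise, $B^T$ must also take a transition of $T$. If the timer was off, as it is initially, it is first restarted in its initial state with $*$ assigned to its registers.

**Lemma 5.** $B^T$ is universal iff $B$ is universal.

*Proof.* Call a maximal interval of steps that lead to non-accepting states of $B$ a *delay*. A run of $B^T$ on $(w,z)$ consists of a run of $B$ on $w$ and, for every delay, a run of $T$ on the corresponding factor of $z$.

In an accepting run of $B$, all delays are finite. So if $B$ accepts $w$, then $B^T$ accepts $(w,z)$ for every $z$, by (T1). If $B$ rejects $w$, every infinite run on $w$ ends in an infinite delay. Then $B^T$ rejects $(w,z^*)$, by (T2). ∎

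A counterexample to compactness is weaker than a timer in two respects. The monitor may block on other finite words, and it cannot be restarted in the middle of its word. We overcome both by letting the input repeat longer and longer prefixes, each together with a run that certifies it.

**Lemma 6.** Every non-compact theory has a timer. The timer can be chosen so that (T1) holds in every theory of the same signature.

*Proof.* Let $N$ be a safety monitor that has runs on all prefixes of $w^*=w_0w_1\dots$ but rejects $w^*$. By Lemma 2, $V$ is infinite.

*The input.* The timer $T$ reads two kinds of letters, padded to a common arity.

- A *separator* has the label $\#$ and carries initial values for the registers of $N$.
- An *entry* is labeled with a transition $\delta$ of $N$. It carries a value $e$, called its *name*, the values $\bar d$ to be read by $\delta$, and one value for each statement $x:=*$ in $\delta$.

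The *item* of an entry is $(e,a,\bar d)$, where $a$ is the label read by $\delta$. The item of a separator is $\#$. A *block* consists of a separator and the entries up to the next separator. It describes an attempted run of $N$ with all choices resolved.

A word that begins with a separator has an *error* if one of the following holds.

- **(E1)** In some block, the transitions do not form a path from the initial state of $N$, or an assertion fails.
- **(E2)** An item occurs twice in one block.
- **(E3)** An item $x$, possibly $\#$, is directly followed by an item $y$ at one position and by $y'\neq y$ at another, where $y,y'\neq\#$.

*The timer.* $T$ skips all letters before the first separator. From then on, it keeps the current letter and the previous item in memory, and runs two components with separate registers.

The *detector* replays the current block to check (E1). For (E2) and (E3), it may at any time store one item or two consecutive items, and compare them with later ones. It never blocks. When it finds an error, $T$ may move to a sink that reads every letter. Thus the sink is reachable only after an error, and it is reachable at the first letter that completes an error.

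The *simulator* maintains its own run of $N$, with its own nondeterministic choices. It stores an item $p$, initially $\#$. Suppose the previous item is $p$, the current item is $y=(e,a,\bar d)$, and $T$ does not move to the sink. Then the simulator must extend its run by the letter $(a,\bar d)$ and set $p:=y$. We say that $y$ is *fed* to the simulator. If the run cannot be extended, $T$ blocks.

*Property (T1).* Consider a finite word, which we may assume to begin with a separator. Let $z$ be its longest prefix without an error. It suffices to find a run on $z$, because $T$ can move to the sink on the next letter, if there is one.

As (E3) does not hold, the item sequences of the blocks of $z$ are all prefixes of a longest one, say $x_0x_1\dots x_m$ with $x_0=\#$. As (E2) does not hold, $x_0,\dots,x_m$ are distinct. So an entry that directly follows an occurrence of $x_j$ has the item $x_{j+1}$. By induction, the items fed to the simulator form a prefix of $x_1\dots x_m$.

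As (E1) does not hold, the longest block describes a run of $N$ on the letters of these items. The simulator can follow that run. This argument is valid in every theory of the signature.

*Property (T2).* Choose distinct names $e_0,e_1,\dots$. For $n\ge1$, let the $n$-th block of $z^*$ describe a run of $N$ on $w_0\dots w_{n-1}$, using the items $(e_0,w_0),\dots,(e_{n-1},w_{n-1})$.

On any suffix of $z^*$, the timer reaches a separator and never finds an error. It feeds all items of the first complete block, and then the last item of each later block. The simulator therefore receives $w_0,w_1,\dots$ in order. An infinite run of $T$ would contain an infinite run of $N$ on $w^*$, which does not exist. ∎

**Theorem 2.** If $\mathfrak A$ is not compact, then $\mathrm{GNI}(\mathfrak A)$ is $\Pi^1_2$-hard. The programs produced by the reduction have no bad prefix in any theory of the same signature.

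*Proof.* Fix the timer $T$ of Lemma 6. Map each counter machine $C$ from the proof of Lemma 3 to the program $P_M$ with $M=B_2^T$. Since $V$ is infinite, Lemmas 1, 4 and 5 show that $P_M\models\varphi_{gni}$ iff $O(C)\subseteq\mathit{Br}$. Hardness follows from Lemma 3.

For the second claim, take any theory of the signature and any finite word. The monitor $B_2$ can read this word in its waiting state, and $T$ survives by (T1). Extend the word by zero tests only. Then $B_2$ can start the test that no further output occurs (App. A.2), and it stays in accepting states forever. So every finite word extends to an accepted word, and Lemma 1 applies. ∎

By Thm. 1, the programs of this reduction satisfy $\varphi_{gni}$ in every finite theory of the signature and in every $\aleph_1$-saturated elementary extension of $\mathfrak A$. A refutation method that is sound for all structures with the same first-order sentences as $\mathfrak A$ therefore finds none of their violations.

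## 5 The Number of Hidden Cells

We now turn to equality theories. Their programs can only guess values, copy them and test them for equality.

**Theorem 3.** In an equality theory with a countably infinite set of values, model checking $\varphi_{gni}$ on programs with at most $r$ hidden cells is

1. decidable for $r=0$,
2. $\Pi^1_1$-complete for $r=1$,
3. $\Pi^1_2$-complete for every $r\geq2$.

In an equality theory with uncountably many values, the problem is in $\Pi^0_1$ for any number of hidden cells.

*Proof of the lower bounds.* The monitor $T_0$ of Example 1 is a timer: let $z^*$ list every value infinitely often. By Lemma 4(3), the timer in $B_r^{T_0}$ runs only before the first access to $h_r$, and that access is a write. We can therefore identify the timer's register $g$ with $h_r$. This yields a safety monitor with $r$ registers for $r=1,2$, and Lemmas 1, 3, 4 and 5 give the bounds. ∎

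The upper bounds are proved in App. A.3 and A.4. The main case is $r=1$, where we must eliminate the quantifier over $\pi'$. For a fixed output, we merge all hidden values that have not yet been output. This leaves a finitely branching graph. A path of this graph can fail to be an execution only if it keeps a merged value forever. Such paths lie in a subgraph of bounded width, which lets us treat them separately.

## 6 Demonstration of the Bounds

**Concrete Theories.** The complex numbers and the algebraic numbers satisfy the same first-order sentences, but they lie on different sides of the gap.

**Corollary 1.** GNI is $\Pi^0_2$-complete over the field $\mathbb C$. It is $\Pi^1_2$-complete over the ordered field $\mathbb R$ and over every infinite computable theory, including the field of algebraic numbers.

*Proof.* The second claim follows from Example 1, Thm. 2 and the upper bound in Sec. 2. The field $\mathbb C$ is $\aleph_1$-saturated, decidable, and has quantifier elimination [17], so Thm. 1 applies to it.

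For $\Pi^0_2$-hardness, we reduce from the problem whether a deterministic counter machine halts on all inputs. After one idle step, the program tests $i$. If $i=\lambda$, it outputs $0$ forever. Otherwise, it increments a cell in a loop that it may leave at any time. After leaving, it sets $c:=1$, simulates the machine on the number obtained, and blocks if the machine halts. An infinite execution with an output other than $0^\omega$ exists iff the machine diverges on some input. ∎

**Reductions to Feasibility.** A *refutation scheme* over a theory $\mathfrak B$ computes, from a program $P$ and a number $n$, a Büchi program automaton $A_{P,n}$ over $\mathfrak B$. If some $A_{P,n}$ accepts a feasible trace, then $P$ must violate $\varphi_{gni}$. The scheme is *complete* if the converse also holds. The algorithm of [10] has this form, with $n$ encoding its two parameters.

**Corollary 2.**

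1. If $\mathfrak A$ is compact, decidable and has quantifier elimination, its programs have a complete refutation scheme over $\mathfrak A$.
2. If $\mathfrak A$ is not compact, its programs have no complete refutation scheme over a computable theory or over the ordered field $\mathbb R$.
3. In a countably infinite equality theory, the programs with at most $r$ hidden cells have a complete refutation scheme over some computable theory iff $r\le1$.

*Proof.* Claim (1) is contained in Thm. 1. A complete scheme as in (2) or (3) would put the set of violating programs in $\Sigma^1_1$. This set is $\Sigma^1_2$-hard in (2), and in (3) for $r\geq2$.

For $r\leq1$, the set is in $\Sigma^1_1$ by Thm. 3. By Lemma 3, it reduces to the existence of a fair computation of a counter machine. Such a machine, with its fairness condition, translates into a Büchi program automaton over the integers. ∎

The negative claims also cover procedures that choose their feasibility queries adaptively. A set that is recursively enumerable relative to a $\Sigma^1_1$ oracle is in $\Delta^1_2$, and hence is not $\Sigma^1_2$-hard.

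## 7 Conclusions

We have shown that a single failure of compactness makes generalized noninterference $\Pi^1_2$-hard. For every infinite computable theory, no improvement in the removal of infeasible traces can therefore make the approach of [10] complete, even with a perfect feasibility check. Equality and two hidden cells suffice for this, and for equality the number two is optimal. For compact decidable theories with quantifier elimination, a complete reduction to feasibility exists.

We leave open whether the arithmetical upper bound holds for compact decidable theories without quantifier elimination.

## References

1. M. Abadi, L. Lamport. The existence of refinement mappings. *Theor. Comput. Sci.* 82(2), 1991.
2. R. Alur, T. A. Henzinger. A really temporal logic. *J. ACM* 41(1), 1994.
3. K. R. Apt, E.-R. Olderog. Proof rules and transformations dealing with fairness. *Sci. Comput. Program.* 3(1), 1983.
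4. A. Banerjee, K. Chatterjee, S. Guha. Set augmented finite automata over infinite alphabets. arXiv:2311.06514, 2023.
5. R. Beutner, B. Finkbeiner. Software verification of hyperproperties beyond k-safety. *CAV*, 2022.
6. J. Castro, F. Cucker. Nondeterministic ω-computations and the analytical hierarchy. *Z. Math. Logik Grundlagen Math.* 35, 1989.
7. M. R. Clarkson, F. B. Schneider. Hyperproperties. *J. Comput. Secur.* 18(6), 2010.
8. A. Correnson, T. Nießen, B. Finkbeiner, G. Weissenbacher. Finding ∀∃ hyperbugs using symbolic execution. *Proc. ACM Program. Lang.* 8 (OOPSLA2), 2024. See also: Symbolic execution for refuting ∀∃ hyperproperties. *Acta Informatica* 62:40, 2025.
9. S. Demri, R. Lazić. LTL with the freeze quantifier and register automata. *ACM Trans. Comput. Log.* 10(3), 2009.
10. B. Finkbeiner, H. Frenkel, J. Hofmann, J. Lohse. Automata-based software model checking of hyperproperties. arXiv:2303.14796, 2023.
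11. O. Finkel. Highly undecidable problems for infinite computations. *RAIRO Theor. Inform. Appl.* 43(2), 2009.
12. M. Fortin, L. B. Kuijer, P. Totzke, M. Zimmermann. HyperLTL satisfiability is highly undecidable, HyperCTL\* is even harder. arXiv:2303.16699, 2023.
13. D. Harel. Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. *J. ACM* 33(1), 1986.
14. M. Kaminski, D. Zeitlin. Finite-memory automata with non-deterministic reassignment. *Int. J. Found. Comput. Sci.* 21(5), 2010.
15. O. Kupferman, M. Y. Vardi. Weak alternating automata are not that weak. *ACM Trans. Comput. Log.* 2(3), 2001.
16. R. Lazić. Safety alternating automata on data words. *ACM Trans. Comput. Log.* 12(2), 2011.
17. D. Marker. *Model Theory: An Introduction.* Springer, 2002.
18. F. Neven, T. Schwentick, V. Vianu. Finite state machines for strings over infinite alphabets. *ACM Trans. Comput. Log.* 5(3), 2004.
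19. R. Piórkowski. Scoped MSO, register automata, and expressions: equivalence over data words. arXiv:2602.13120, 2026.
20. G. Regaud, M. Zimmermann. The complexity of asynchronous HyperLTL. arXiv:2606.06091, 2026.
21. H. Rogers. *Theory of Recursive Functions and Effective Computability.* McGraw-Hill, 1967.

## A Detailed Proofs

### A.1 Proof of Lemma 3

Both machines work in rounds $k=1,2,\dots$. In round $k$, the machine guesses $x_{k-1}\in\mathbb N$ with an increment loop and appends it to a stored sequence. It then performs a terminating calculation and outputs one bit. Finally, it tests every counter for zero, by moving its content to a spare counter and back. A computation that stays in a guessing loop forever is not fair.

For a $\Sigma^1_1$ set in normal form and a number $e$, the machine blocks in round $k$ unless $R(e,x{\restriction}k)$ holds, and outputs $0$. It has a fair computation iff $e$ belongs to the set.

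For a $\Pi^1_2$ set in normal form, let $1u$ be the binary expansion of $k$. The machine outputs $b_k=1$ iff

$$u=0^{y_0}1\cdots0^{y_{n-1}}1\ \text{ for some } n\geq1,\quad\text{and}\quad R(e,x{\restriction}m,y{\restriction}m)\text{ for all }1\le m\le n.$$

As $n\le k$, the required part of $x$ has already been guessed. Every $x\in\mathbb N^\omega$ arises in a fair computation. For given $x$, the branches with infinitely many marked nodes are exactly the branches $0^{y_0}10^{y_1}1\cdots$ with $R(e,x{\restriction}n,y{\restriction}n)$ for all $n\geq1$. Hence $O(C)\subseteq\mathit{Br}$ iff $e$ belongs to the set. ∎

### A.2 Proof of Lemma 4

*The encoding.* The labels are the transitions of $C$, and the arity is three. The first value of an increment or decrement letter is its *token*. A *$j$-segment* is a maximal factor without $\mathit{zero}_j$.

We denote the three values of the $k$-th output letter by $(u_k,v_{2k},v_{2k+1})$. They are meant to name node $k$ and its two children. For $m\geq2$, let $\nu(m)$ be the least $k>\lfloor m/2\rfloor$ with $u_k=v_m$, if there is one. Consider the following conditions on a word.

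- **(W1)** The labels form a path from the initial state of $C$. This path contains each $\mathit{zero}_j$ infinitely often, and infinitely many outputs.
- **(W2)** For every $j$, every $j$-segment and every value $d$, the instructions $\mathit{inc}_j,\mathit{dec}_j$ with token $d$ in that segment form a word in $(\mathit{inc}_j\,\mathit{dec}_j)^*$.
- **(W3)** $\nu(m)=m$ for all $m\geq2$.

Suppose (W1) and (W2) hold. Summing over all tokens shows that counter $j$ is never negative and is zero at each $\mathit{zero}_j$. So the labels form a fair computation.

Conversely, every fair computation has an encoding that satisfies all three conditions. Choose distinct values $e_0,e_1,\dots$. Use the token $e_n$ whenever a counter moves between $n$ and $n+1$, and put $u_k=e_k$ and $v_m=e_m$.

*The tests.* A *test* is a part of the monitor that has only accepting states and is never left. It accepts unless it blocks. From its initial state, the monitor can enter a test or move to a non-accepting *waiting state*. The waiting state reads any letter without using registers, and can enter a test at any time. Tests that refer to the beginning of the word are entered from the initial state only.

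For (W1), one test finds a wrong first label or two consecutive labels that do not fit, and then loops forever. Another guesses that some $\mathit{zero}_j$ never occurs again, or that no further output occurs, and blocks if the guess is wrong. These tests use no registers, and one of them accepts iff (W1) fails. From now on, assume (W1).

For (W2), a test is entered at the beginning of a $j$-segment and executes $h_1:=*$. It follows the instructions for counter $j$ with token $h_1$ in its finite control. At the next $\mathit{zero}_j$, it blocks if they formed a word in $(\mathit{inc}_j\,\mathit{dec}_j)^*$, and otherwise loops forever. One of these tests accepts iff (W2) fails.

The monitor $B_1$ consists of the parts described so far. It rejects exactly the words that satisfy (W1) and (W2), which proves claim (1).

For (W3), one test stores $v_2$ and blocks iff $u_2=v_2$. A second test stores any two consecutive values $v_m,v_{m+1}$ in $h_1,h_2$. It waits for the first $k>\lfloor(m+1)/2\rfloor$ with $u_k\in\{v_m,v_{m+1}\}$. It blocks iff such a $k$ exists, $u_k\neq v_{m+1}$, and $u_{k+1}=v_{m+1}$.

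Note that $m>\lfloor(m+1)/2\rfloor$ for $m\ge2$. If (W3) holds, the first test blocks, and the second finds $k=m$ and blocks.

Conversely, suppose that all these tests block. Then $\nu(2)=2$. Assume $\nu(m)=m$, and consider the index $k$ found by the test for $m$. We have $u_k=v_m$, so $k\geq\nu(m)=m$. We also have $u_m=v_m$, so $k\leq m$. Hence no $u_l$ with $\lfloor(m+1)/2\rfloor<l\le m$ equals $v_{m+1}$, while $u_{m+1}$ does. This gives $\nu(m+1)=m+1$, and (W3) follows by induction.

*Following a branch.* The monitor $B_2$ contains all the tests and one more component, which is entered from the initial state and uses only $h_1$. This component *visits* the first output letter, and afterwards every output letter whose first value equals $h_1$. At each visit, it stores either the second or the third value in $h_1$. A transition of the component leads to an accepting state iff it visits a letter with instruction $\mathit{out}_1$.

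Suppose the word satisfies (W1)–(W3). After visiting the $k$-th output letter and storing $v_m$ with $m\in\{2k,2k+1\}$, the component next visits output letter $\nu(m)=m$. Its runs thus follow exactly the branches of the tree, and it accepts iff the output lies in $\mathit{Br}$. This proves claim (2).

In $B_r$, the register $h_r$ is used only by tests, and each test writes it before reading it. This proves claim (3). ∎

### A.3 Proof of Theorem 3: One Hidden Cell

Let $V=\mathbb N$ and $K=\{\lambda,\mathit{true},\mathit{false}\}$. Every term is a variable or takes its value in $K$. Every permutation of $V$ that fixes $K$ pointwise maps program steps to program steps.

Let $P$ have the states $Q$ and the single hidden cell $h$. We show that the condition $w\in\mathrm{Out}_\lambda(P)$ is $\Pi^1_1$, uniformly in $P$ and $w$. Quantifying universally over the executions of $P$ then gives the upper bound.

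*The graph.* Put $w_{-1}=\lambda$, $S_t=K\cup\{w_0,\dots,w_t\}$ and $S=\bigcup_tS_t$. Let $\alpha_t(v)=v$ for $v\in S_t$, and $\alpha_t(v)=\bot$ otherwise.

Suppose a transition from $q$ to $q'$ can, with input $\lambda$, change $(c,h)$ from $(w_{t-1},v)$ to $(w_t,v')$. We then draw an edge, labeled with this transition,

$$(t-1,\,q,\,\alpha_{t-1}(v))\longrightarrow(t,\,q',\,\alpha_t(v')).$$

Let $G$ be the part of this graph that is reachable from the root $(-1,q_0,\lambda)$. Its levels are finite and computable from $w$.

An edge *keeps* $h$ if its statement does not assign to $h$ or is $h:=h$. Otherwise it *overwrites* $h$. An edge is *idle* if it keeps $h$ and both its ends carry $\bot$. An infinite path is *active* if it has infinitely many edges that are not idle.

**Lemma 7.** If $S\neq V$, then $w\in\mathrm{Out}_\lambda(P)$ iff $G$ is infinite. If $S=V$, then $w\in\mathrm{Out}_\lambda(P)$ iff $G$ has an active path.

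*Proof.* An execution with input $\lambda$ and output $w$ induces an infinite path from the root. If this path is not active, then $h$ eventually keeps one value that lies outside every $S_t$. This is impossible when $S=V$.

For the converse, take an infinite path from the root that is active if $S=V$. For $S\ne V$, one exists by König's lemma. Cut the path at its overwriting edges into *stretches*, and choose a value $v$ for each stretch as follows.

- If some node of the stretch carries a value, choose that value. It is unique, because a keeping edge can change the third component only from $\bot$ to $w_t$, where $w_t\notin S_{t-1}$.
- If the stretch carries only $\bot$ and ends at level $t$, choose any $v\notin S_t$.
- If the stretch carries only $\bot$ and is infinite, then the path is not active, so $S\neq V$. Choose any $v\notin S$.

In all cases, the node of the stretch at level $t$ carries $\alpha_t(v)$. We check that each edge can be executed with the chosen values.

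A keeping edge into level $t$ comes from a step in which $h$ has some value $\tilde v$ with $\alpha_t(\tilde v)=\alpha_t(v)$. Exchanging $v$ and $\tilde v$ fixes $S_t$ pointwise, and so gives the required step.

On an overwriting edge we have $w_t=w_{t-1}$, and hence $S_t=S_{t-1}$. The statement $h:=*$ permits any old and new values. For a statement $h:=\tau$, where $\tau$ is not $h$, the new value lies in $S_{t-1}$. It is therefore the value chosen for the next stretch. Exchanging the old value of that step with the value chosen for the previous stretch fixes $S_{t-1}$ pointwise, and again gives the required step. ∎

A *ray* is an infinite path of idle edges that starts at any node of $G$. A ray contains exactly one node on each level from its start on, and this node carries $\bot$. Hence at most $|Q|$ rays can be pairwise disjoint. So there is a family $R_1,\dots,R_m$ of pairwise disjoint rays, possibly empty, that is *maximal*: no ray avoids all of them.

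**Lemma 8.** Let $R_1,\dots,R_m$ be any maximal family. Then $G$ has an active path iff one of the following holds.

- **(a)** Some infinite path of $G$ avoids all the $R_j$.
- **(b)** There is a $j$ such that, for every $t$, some finite path starts on $R_j$ at a level at least $t$, contains an edge that is not idle, and ends on $R_j$.

*Proof.* By maximality, no tail of a path as in (a) is a ray, so the path is active. In case (b), we follow $R_j$ to the start of one of the finite paths, take that path back to $R_j$, and repeat. The result is an active path.

Conversely, consider an active path. If it meets the rays only finitely often, one of its tails shows (a). Otherwise it meets one $R_j$ infinitely often, and its segments show (b). ∎

Since $G$ is finitely branching, König's lemma lets us replace an infinite path from a given node by arbitrarily long finite ones. Maximality and condition (a) are therefore arithmetical in $P$, $w$ and the family, and so is condition (b).

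By Lemmas 7 and 8, $w\in\mathrm{Out}_\lambda(P)$ holds iff either $S\neq V$ and $G$ is infinite, or $S=V$ and every maximal family satisfies (a) or (b). The only quantifier over infinite objects is universal, so this is a $\Pi^1_1$ condition. ∎

### A.4 Proof of Theorem 3: The Remaining Upper Bounds

Membership in $\Pi^1_2$ was shown in Sec. 2. For the other two bounds, let the *type* of a tuple record which of its components are equal to each other and to the elements of $K$. Two tuples of the same type differ by a permutation that fixes $K$ pointwise.

*No hidden cells.* The *pattern* of a word $w$ is the sequence of the types of the pairs $(w_{t-1},w_t)$, with $w_{-1}=\lambda$. A sequence of types is a pattern iff it starts from $\lambda$ and consecutive types agree on the type of the shared component. So the patterns form an $\omega$-regular language.

Whether a transition can change $c$ from $w_{t-1}$ to $w_t$, either with input $\lambda$ or with some input, depends only on the type of this pair. Each input value is read by only one statement. Hence we can compute two finite automata that accept the pattern of $w$ iff $w\in\mathrm{Out}(P)$ and iff $w\in\mathrm{Out}_\lambda(P)$, respectively. The problem reduces to an inclusion of $\omega$-regular languages.

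*Uncountably many values.* The theory is $\aleph_1$-saturated, decidable, and has quantifier elimination. By Thm. 1, $P$ violates $\varphi_{gni}$ iff some $P_n$ has a feasible trace. Configurations of $P_n$ with the same state and the same type are bisimilar, and the finite quotient is computable. So $P_n$ has a feasible trace iff this quotient has a reachable cycle, which is decidable. The violating programs are therefore recursively enumerable. ∎
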